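\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\sig}{\sigma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{Sub-Poisson sums: Worst-case tails, missing factors, and lattice effects}
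\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constant factors, the largest possible upper tail probability of a sum of $n$ independent centered sub-Poisson random variables with a common variance proxy. The result covers every $n$, every positive proxy, and every positive threshold. The answer is Bennett's bound multiplied by two explicit factors. The first is a missing factor of Talagrand's type. The second is a lattice effect, although the summands are not assumed to be discrete or bounded. It involves a power of $n$ whose exponent is the fractional part of the threshold plus the total proxy, and it disappears at thresholds of order $\sqrt n$. For sparse sums, the worst-case tail can be polynomially smaller than Bennett's bound and, at the same time, polynomially larger than the tail of any sum covered by Bennett's classical assumptions. The upper bound also holds for unequal proxies, none of which exceeds a fraction $1/n$ of the total.
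\end{abstract}

\noindent{\bf Keywords:} Bennett inequality, sub-Poisson distribution, missing factor, extremal distribution, concentration function

\section{Introduction}

A bound on a moment generating function is usually turned into a tail bound by Markov's inequality, and it is natural to ask how much this step loses. Leskel\"a and V\"alimaa \cite{LV} developed a theory of \emph{sub-Poisson} random variables, for which the reference moment generating function is that of a centered Poisson law. They showed that an independent sum $S$ of centered sub-Poisson variables with total variance proxy $\sig^2$ satisfies
\begin{equation}
\label{eq:Bennett}
 \pr(S \ge t) \le B := e^{-\sig^2}\left(\frac{e\sig^2}{\sig^2+t}\right)^{\sig^2+t},
 \qquad t > 0.
\end{equation}
This is Bennett's inequality \cite{Bennett} without the classical requirement that the summands be at most one. In the sparse settings for which it is designed, $B$ is often only polynomially small in the number of summands, so that a polynomial correction changes the rate of decay.

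For summands bounded from above, corrections to \eqref{eq:Bennett} have been studied at length. Talagrand \cite{Talagrand} restored a missing factor of order $\sig/t$ for bounded summands in the Gaussian range. Bentkus \cite{Bentkus} bounded the tail by a constant times the log-linear interpolation of the Poisson tail, and Pinelis \cite{Pinelis} refined the comparison using third moments. For unbounded summands, Fan, Grama, and Liu \cite{FGL} obtained the missing factor under Bernstein's moment condition, for thresholds up to a constant times the variance divided by the Bernstein scale. This range excludes the Poisson-type deviations $t \gg \sig^2$. Recent sharp results for classes defined by moment generating functions concern convex domination by a dilated reference law, in the sub-Gaussian \cite{Zhang} and sub-gamma \cite{KC} cases. We are not aware of an earlier determination of the order of the worst-case tail under the sub-Poisson assumption.

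In this paper we find that order when no summand carries more than a fraction $1/n$ of the total proxy. We prove an improvement of \eqref{eq:Bennett} and construct sums that attain it within a universal constant, for all $n$, $\sig^2$, and $t$. For $n=1$ and $\sig^2+t\ge1$, the conclusion is that \eqref{eq:Bennett} can be improved by a constant factor at most. For large $n$ the picture is different. Write $\sig^2+t=k+\theta$ with $k$ an integer and $0\le\theta<1$, and let $\pi_j$ be the point probabilities of the Poisson law with mean $\sig^2$. When $t\ge\sig^2$ and $\sig^2+t\le n$, the worst-case tail has order
\[
 \pi_k\left(\frac{k\sig^2}{n}\right)^{\theta}+\min\left\{\pi_k,\frac{\pi_{k+1}}{\theta^2}\right\}
 \quad\text{if } k\le\sqrt n,
 \qquad\qquad
 \pi_k^{1-\theta}\pi_{k+1}^{\theta}
 \quad\text{if } k\ge\sqrt n.
\]
The minimum is the bound that Bentkus's method gives for summands that are at most one. The term before it is the price of dropping that assumption. The proof of the upper bound rests on a stability property: a sparse sub-Poisson variable can have nearly the largest permitted exponential moments only if its large values are close to one.

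Section~\ref{sec:Main} sets up the extremal problem and states the main theorem. Section~\ref{sec:Upper} contains the upper bounds and Section~\ref{sec:Lower} the constructions, which are combined in Section~\ref{sec:Proof}. Section~\ref{sec:Examples} evaluates the result in several regimes. Appendix~\ref{sec:Aux} collects elementary estimates and the standard inequalities that we use.

\section{Worst-case tails}
\label{sec:Main}

We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. No attempt is made to optimise such constants. The notation $\E[X;A]$ stands for $\E (X1_A)$. Let $\phi(z)=e^z-1-z$, and note from the power series that
\begin{equation}
\label{eq:Scaling}
 \phi(\gamma z)\le\gamma^2\phi(|z|)\qquad\text{for } |\gamma|\le1,\ z\in\R.
\end{equation}
Following \cite{LV}, a centered random variable $X$ is
\begin{itemize}
\item \emph{upper sub-Poisson with proxy $v$} if $\E e^{zX}\le e^{v\phi(z)}$ for all $z\ge0$,
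\item \emph{sub-Poisson with proxy $v$} if $\E e^{zX}\le e^{v\phi(|z|)}$ for all $z\in\R$.
\end{itemize}
Either property implies $\Var(X)\le v$ \cite[Section 4]{LV}.

Fix an integer $n\ge1$ and numbers $\sig^2,t>0$. We consider two suprema of $\pr(S\ge t)$ over finite sums $S=\sum_iX_i$ of independent centered random variables:
\begin{itemize}
\item $T_n$ is the supremum over sums of $n$ sub-Poisson variables, each with proxy $\sig^2/n$;
\item $T_n^+$ is the supremum over sums of any number of upper sub-Poisson variables with proxies $v_i\in(0,\sig^2/n]$ such that $\sum_iv_i=\sig^2$.
\end{itemize}
Then $T_n\le T_n^+\le B$. The following notation is used throughout:
\begin{gather*}
 s=\sig^2+t,\qquad k=\lfloor s\rfloor,\qquad \theta=s-k,\qquad
 \kappa=\frac{\sig^2}{k+1},\qquad \pi_j=e^{-\sig^2}\frac{\sig^{2j}}{j!},\\
 v=\frac{\sig^2}{n},\qquad w=\frac{s}{\sig^2},\qquad \la=\log w,\qquad K=v\phi(\la).
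\end{gather*}
Here $\la$ is the optimal exponent in Markov's inequality. We have $\kappa<1$, $\pi_{k+1}=\kappa\pi_k$, $nK=t-\la\sig^2$, and
\[
 B=e^{nK-\la t}=e^tw^{-s}.
\]
Define the \emph{smooth factor} $G$ and the \emph{lattice factor} $H$ by
\begin{equation}
\label{eq:Factors}
 G=\frac{1}{\sqrt{1+n(K\wedge e^{-K})}},
 \qquad
 H=1\wedge\left[\left(\frac{k^2}{n}\right)^{\theta}+\frac{\kappa^{1-\theta}}{\theta^2}\right],
\end{equation}
where $1/\theta^2=\infty$ for $\theta=0$. Our main result says that their product is the order of the best possible improvement of \eqref{eq:Bennett}.

\begin{theorem}
\label{the:Main}
There are universal constants $c,C>0$ such that for all $n\ge1$ and $\sig^2,t>0$,
\[
 c\,BGH\ \le\ T_n\ \le\ T_n^+\ \le\ C\,BGH.
\]
\end{theorem}

For Poisson-type deviations, the answer can be written using Poisson probabilities.

\begin{corollary}
\label{the:Sparse}
If $t\ge\sig^2$ and $s\le n$, then
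\[
 T_n\asymp T_n^+\asymp
 \begin{cases}
 \pi_k(vk)^\theta+\big(\pi_k\wedge\theta^{-2}\pi_{k+1}\big), & k^2\le n,\\[2pt]
 \pi_k^{1-\theta}\pi_{k+1}^\theta, & k^2\ge n.
 \end{cases}
\]
\end{corollary}

\begin{remark}
\label{rem:Bounded}
A centered variable $X_i\le1$ with $\Var(X_i)\le v_i$ is upper sub-Poisson with proxy $v_i$ \cite[Section 6.1]{LV}. For independent sums of such variables with $\sum_iv_i=\sig^2$, Bentkus's comparison \cite{Bentkus} (see also \cite{Pinelis}) states that $\E(S+\sig^2-h)_+^2\le\E(\Pi-h)_+^2$ for all $h\in\R$, where $\Pi$ is Poisson with mean $\sig^2$. If $t\ge\sig^2$, then $\kappa\le\frac12$, and the choices $h=k-1$ and $h=k$ give
\[
 \pr(S\ge t)\lesssim\pi_k\wedge\theta^{-2}\pi_{k+1}.
\]
Corollary~\ref{the:Sparse} thus measures what is lost when boundedness is replaced by the sub-Poisson property. The extra term comes from $k$ jumps of size $1+\theta/k$ (Proposition~\ref{the:Stretch}). For $k\ge\sqrt n$, stretching the jumps in this way costs only a constant factor, and the worst case is the log-linear interpolation of the Poisson tail.
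\end{remark}

\begin{proof}[Proof of Corollary~\ref{the:Sparse}]
Combine Theorem~\ref{the:Main} with Lemma~\ref{the:Elementary}(iv). If $k^2\ge n$, then $H=1$ and $BG\asymp\pi_k\kappa^\theta=\pi_k^{1-\theta}\pi_{k+1}^\theta$. If $k^2\le n$, then $vk\le2\kappa$, and Lemma~\ref{the:Elementary}(iii) gives
$\kappa^\theta\wedge[(vk)^\theta+\kappa\theta^{-2}]\asymp(vk)^\theta+(1\wedge\kappa\theta^{-2})$.
\end{proof}

\section{Upper bounds}
\label{sec:Upper}

In this section, $S=\sum_iX_i$ and the proxies $v_i\le v$ are as in the definition of $T_n^+$.

\subsection{The smooth factor}

As in \cite{FGL,Talagrand}, we tilt the distribution exponentially and show that the tilted sum is spread out. We measure the spread by a concentration function.

\begin{proposition}
\label{the:Smooth}
$T_n^+\lesssim BG$ for all $n\ge1$ and $\sig^2,t>0$.
\end{proposition}

The next lemma shows that a summand with a large exponential moment remains random after tilting.

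\begin{lemma}
\label{the:Spread}
Let $M>0$, and let $U$ be centered with $\E U^2\le2M$ and $\ell:=\log\E e^U\in[M/2,M]$. If $U'$ is an independent copy of $U$, then
\[
 e^{-2\ell}\,\E\big[e^{U+U'}\big((U-U')^2\wedge1\big)\big]\gtrsim M\wedge e^{-M}.
\]
\end{lemma}

\begin{proof}
(i) Assume that $M\le64$, and fix $|y|\le16$. Because $\log z\le z-1$,
\[
 M/2\le y+\log\E e^{U-y}\le\E\phi(U-y).
\]
On $\{U<-16\}$ we have $\phi(U-y)\le|U-y|\le U^2/8$, so this event contributes at most $M/4$ to the right side. On $\{U\ge-16\}$ we have $\phi(U-y)\lesssim e^U((U-y)^2\wedge1)$. Hence $\E[e^U((U-y)^2\wedge1)]\gtrsim M$. The claim follows by taking $y=U'$ on the event $\{|U'|\le16\}$, which has probability at least $\frac12$.

(ii) Assume that $M>64$, and let $d\Q=e^{U-\ell}d\pr$. Since $\ell/2\ge M/4$, the second moment bound gives $\pr(U>\ell/2)\le\frac12$ and $\E[U;U>\ell/2]\le8$. As $U$ is centered, $\E[U\mid U\le\ell/2]\ge-16$, and Jensen's inequality yields $\Q(U\le\ell/2)\ge\frac12e^{-16-M}$. On the other hand, $\Q(U\ge\ell-1)\ge1-e^{-1}$. These two ranges are more than one unit apart, so the expression in the lemma is at least the product of the two probabilities.
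\end{proof}

\begin{proof}[Proof of Proposition~\ref{the:Smooth}]
Let $K_i=v_i\phi(\la)$ and $\ell_i=\log\E e^{\la X_i}$. Then $\ell_i\le K_i\le K$ and $\sum_iK_i=nK$. Let $\Q$ be the product measure with density proportional to $e^{\la S}$. Then
\begin{equation}
\label{eq:Tilt}
 \pr(S\ge t)=B\,e^{-\sum_i(K_i-\ell_i)}\,\E_\Q\big[e^{-\la(S-t)};S\ge t\big].
\end{equation}
Let $J=\{i:\ell_i\ge K_i/2\}$. If $\sum_{i\in J}K_i\le nK/2$, then \eqref{eq:Tilt} is at most $Be^{-nK/4}\lesssim BG$.

Otherwise, since $(y\wedge e^{-y})/y$ is nonincreasing in $y>0$,
\[
 \sum_{i\in J}(K_i\wedge e^{-K_i})\ge\frac n2(K\wedge e^{-K}).
\]
For $i\in J$, Lemma~\ref{the:Spread} applies with $U=\la X_i$ and $M=K_i$, because $\E U^2\le v_i\la^2\le2K_i$. By Esseen's inequality \eqref{eq:Esseen}, the $\Q$-probability that $\la(S-t)$ lies in any given interval of length one is $\lesssim 1\wedge(n(K\wedge e^{-K}))^{-1/2}\asymp G$. Summing over the intervals $[j,j+1]$, $j\ge0$, with weights $e^{-j}$ shows that the expectation in \eqref{eq:Tilt} is $\lesssim G$.
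\end{proof}

\subsection{The lattice factor}

The previous proof used the moment generating function only at $\la$ and near zero. The next bound uses it on a whole interval, which extends well beyond $\la$.

\begin{proposition}
\label{the:Lattice}
There are universal constants $\la_0\ge1$ and $\rho_0\in(0,\frac12]$ such that if $k\ge1$, $\la\ge\la_0$, $k^2\le\rho_0n$, and $\theta\ge w^{-1/2}$, then
\[
 T_n^+\lesssim\pi_k\left[(vk)^\theta+\frac1{w\theta^2}\right].
\]
\end{proposition}

The role of boundedness is taken by the following inequality, which is an equality at $y=1$. Denote $F_z(y)=\phi(zy)/\phi(z)\ge0$.

\begin{lemma}
\label{the:Majorant}
There is a constant $A\ge2$ such that for every $b\ge A$, some $\eta\in[\frac13,\frac23]$ satisfies
\[
 \eta F_{b-1}(y)+(1-\eta)F_{b+1}(y)\ge e^{b(y-1)}\left(1+\tfrac14(y-1)^2\right)
 \qquad\text{for all } y\ge\tfrac18.
\]
\end{lemma}

\begin{proof}
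Let $g(y)$ be the left side multiplied by $e^{-b(y-1)}$, so that $g(1)=1$. Choose $\eta$ so that $g'(1)=0$. Since $F_z'(1)=z+z^2/\phi(z)$, this is possible for large $b$, and $\eta\to\frac12$ as $b\to\infty$. Now
\[
 e^{-b(y-1)}F_{b\pm1}(y)
 =\frac{e^{b\pm1}}{\phi(b\pm1)}e^{\pm(y-1)}-\frac{e^b}{\phi(b\pm1)}\big(1+(b\pm1)y\big)e^{-by}.
\]
The first coefficient is at least one. The second derivative of the last term is $O(b^3(1+y)e^{-by})$, which tends to zero uniformly on $y\ge\frac18$. For large $b$ we therefore have $g''(y)\ge\frac23\cosh(y-1)-\frac16\ge\frac12$ on this range, and Taylor's formula completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{the:Lattice}]
We take $\la_0$ sufficiently large and $\rho_0$ sufficiently small. The implied constants below do not depend on these choices. Define
\[
 L=\log\frac1{vk}\wedge w^{2/3},\qquad b_0=A+1.
\]
Since $1/(vk)=wn/(sk)\ge w/(2\rho_0)$, we may assume that $L\ge\la+1\ge4b_0$.

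Let $Y_i=X_i+v_i$. Call $Y_i$ \emph{large} if $Y_i>\frac18$, and \emph{small} otherwise. Then
\[
 S+\sig^2=N+R+Z,
\]
where $N$ is the number of large $Y_i$, $R$ is the sum of $Y_i-1$ over the large $Y_i$, and $Z$ is the sum of the small $Y_i$.

\medskip\noindent\emph{Step 1: Deficits.}
Let $1\le z\le L+2$ and $\delta=v_i(e^z-1)$. Then $\delta\le e^2/k$ and $\delta\lesssim v_i\phi(z)$, so that $\phi(\delta)\lesssim\delta^2\lesssim v_i\phi(z)/k$. The upper sub-Poisson property gives
\[
 \E\phi(zY_i)\le e^\delta-1-zv_i=v_i\phi(z)+\phi(\delta).
\]
Hence $\E F_z(Y_i)\le V_i:=v_i(1+C_0/k)$ for a universal constant $C_0$. Define
\[
 \beta_i(b)=\E\big[e^{b(Y_i-1)};Y_i>\tfrac18\big],\qquad d_i(b)=V_i-\beta_i(b).
\]
The function $\beta_i$ is smooth and convex on $\R$. Taking expectations in Lemma~\ref{the:Majorant}, we obtain
\begin{equation}
\label{eq:Deficit}
 d_i(b)\ge\tfrac14\beta_i''(b)+\tfrac13\E\big[F_{b+1}(Y_i);Y_i\le\tfrac18\big]\ge0
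 \qquad\text{for } A\le b\le L+1.
\end{equation}

\medskip\noindent\emph{Step 2: Stability.}
Fix $b\in[b_0,L]$, and let $D_i=\frac{L}{L+1-b}d_i(b)+v_i/k$. We claim that
\begin{equation}
\label{eq:Stability}
 \big|\pr(Y_i>\tfrac18)-v_i\big|+\big|\E[Y_i;Y_i\le\tfrac18]\big|+\E\big[Y_i^2\wedge|Y_i|;Y_i\le\tfrac18\big]\lesssim D_i.
\end{equation}
Because $d_i$ is concave and nonnegative on $[A,L+1]$, we have $d_i(z)\le\frac{L+1-z}{L+1-b}d_i(b)\le D_i$ for $z\in[A,A+1]$. The last term of \eqref{eq:Stability} is then bounded by \eqref{eq:Deficit} at the point $A$, since $F_{A+1}(y)\gtrsim y^2\wedge|y|$.

By \eqref{eq:Deficit}, also $\beta_i''\le4D_i$ on $[A,A+1]$. For $0\le z\le A$ and $y>0$ we have $e^{z(y-1)}\le e^Ae^{A(y-1)}$, and so $0\le\beta_i''\lesssim D_i$ on all of $[0,A+1]$. Moreover, $|\beta_i(A+1)-\beta_i(A)|\le D_i$, so the mean value theorem gives $|\beta_i'|\le D_i$ at some point of $[A,A+1]$. It follows that $|\beta_i'|\lesssim D_i$ on $[0,A+1]$, and therefore $|\beta_i(0)-v_i|\lesssim D_i$. This proves \eqref{eq:Stability}, because
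\[
 \pr(Y_i>\tfrac18)=\beta_i(0),\qquad\E[Y_i;Y_i\le\tfrac18]=v_i-\beta_i(0)-\beta_i'(0).
\]

\medskip\noindent\emph{Step 3: Joint moments.}
We show that
\begin{align}
 \E\big[e^{aZ+bR};N=j\big]&\lesssim\pi_kw^{k-j}\sqrt{\tfrac{k+1}{j+1}}
 &&\text{for } 0\le a\le2\la,\ b_0\le b\le L,\ j\ge0,\label{eq:Joint1}\\
 \E\big[Z^2e^{b_0Z+bR};N=k\big]&\lesssim\pi_k/w
 &&\text{for } b_0\le b\le L/2.\label{eq:Joint2}
\end{align}
Fix $a$ and $b$ as in \eqref{eq:Joint1}, and let
\[
 \alpha_i=\E\big[e^{aY_i};Y_i\le\tfrac18\big]
 =1-\pr(Y_i>\tfrac18)+\E\big[aY_i+\phi(aY_i);Y_i\le\tfrac18\big].
\]
For $y\le\frac18$ we have $\phi(ay)\lesssim\la^2w^{1/4}(y^2\wedge|y|)$. Also $D_i\le w^{2/3}(d_i(b)+v_i/k)$. Since $\la^2w^{11/12}=o(w)$ as $\la\to\infty$, it follows from \eqref{eq:Stability} that for large $\la_0$,
\begin{equation}
\label{eq:Alpha}
 |\alpha_i-1+v_i|\le\tfrac12w\big(d_i(b)+v_i/k\big).
\end{equation}
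Consequently,
\[
 \alpha_i+w\beta_i(b)\le1+(w-1)v_i-\tfrac12wd_i(b)+(C_0+1)wv_i/k.
\]
Denote $\Delta=w\sum_id_i(b)\ge0$. Because $(w-1)\sig^2=t$ and $w\sig^2/k\le2$, we find that
\begin{equation}
\label{eq:Normaliser}
 W:=\prod_i\big(\alpha_i+w\beta_i(b)\big)\lesssim e^{t-\Delta/2}.
\end{equation}

The variables $Y_i$ are independent under the probability measure $d\Q=W^{-1}w^Ne^{aZ+bR}d\pr$. We have $0\le d_i(b)\le V_i$ and $wV_i\lesssim s/n\le2\rho_0$. For small $\rho_0$, \eqref{eq:Alpha} thus gives $\alpha_i\ge\frac12\ge w\beta_i(b)$, so that each $Y_i$ is large with $\Q$-probability at most $\frac12$. By Lemma~\ref{the:Binomial}(i), \eqref{eq:Normaliser}, and Lemma~\ref{the:Elementary}(ii),
\begin{equation}
\label{eq:Joint3}
 \E\big[e^{aZ+bR};N=j\big]=Ww^{-j}\,\Q(N=j)\lesssim e^{-\Delta/2}\,\pi_kw^{k-j}\sqrt{\tfrac{k+1}{j+1}}.
\end{equation}
This proves \eqref{eq:Joint1}.

Now take $a=b_0$ and $b\le L/2$. Then $D_i\le2d_i(b)+v_i/k$, so $\sum_iD_i\le2(1+\Delta)/w$. Under $\Q$, given the set of indices of the large variables, the small ones are independent with laws $\alpha_i^{-1}e^{ay}1(y\le\frac18)\pr(Y_i\in dy)$. For $y\le\frac18$, both $|y(e^{ay}-1)|$ and $y^2e^{ay}$ are $\lesssim y^2\wedge|y|$. By \eqref{eq:Stability}, the mean and the second moment of the $i$th law are $O(D_i)$. The conditional second moment of $Z$ is therefore
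\[
 \lesssim\sum_iD_i+\Big(\sum_iD_i\Big)^2\lesssim\frac{(1+\Delta)^2}{w}.
\]
Multiplying by \eqref{eq:Joint3} with $j=k$ gives \eqref{eq:Joint2}, since $(1+\Delta)^2e^{-\Delta/2}\lesssim1$.

\medskip\noindent\emph{Step 4: The tail.}
We split the event $\{S\ge t\}=\{R+Z\ge k-N+\theta\}$ into four parts.

(i) If $N=k+m$ with $m\ge1$, then $R+Z\ge-m$. By \eqref{eq:Joint1} with $a=b=b_0$, this part has probability $\lesssim\pi_k\sum_{m\ge1}(e^{b_0}/w)^m\lesssim\pi_k/w$.

(ii) If $N=k-m$ with $1\le m\le k$, then $R+Z\ge m+\theta$. Apply \eqref{eq:Joint1} with $a=b=L\wedge2\la\ge\la+1$. Since $\frac{k+1}{k-m+1}\le m+1$, this part has probability
\[
 \lesssim\pi_ke^{-b\theta}\sum_{m\ge1}\sqrt{m+1}\,e^{-(b-\la)m}
 \lesssim\pi_ke^{-b\theta-(b-\la)}
 \le\pi_k\big(e^{-L\theta}+1/w\big).
\]

(iii) The part where $N=k$ and $R\ge\theta-1/L$ has probability $\lesssim\pi_ke^{-L\theta}$, by \eqref{eq:Joint1} with $a=0$ and $b=L$.

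(iv) On the remaining part, $N=k$, $R+Z\ge\theta$, and $Z>1/L$. Then $\theta\le Z+R_+\le Z(1+LR_+)$, so that
\[
 \theta^2\lesssim Z^2\big(1+e^{LR/4}\big)e^{b_0(Z+R)}.
\]
By \eqref{eq:Joint2} with $b=b_0$ and $b=b_0+L/4$, this part has probability $\lesssim\pi_k/(w\theta^2)$.

Finally, $\theta\ge w^{-1/2}$ implies $e^{-L\theta}\le(vk)^\theta+e^{-w^{1/6}}\lesssim(vk)^\theta+1/w$. Adding the four bounds proves the claim.
\end{proof}

\section{Lower bounds}
\label{sec:Lower}

In this section we also write $x=t/n$ and $u=s/n$. Then $u=v+x=ve^\la$ and $x=K+v\la$. By Lemma~\ref{the:Elementary}(i),
\begin{equation}
\label{eq:Kxu}
 K\le x^2/u\le2K<\la x.
\end{equation}

\subsection{Poisson and compound Poisson summands}

When $\la$ and $K$ are bounded, Poisson summands already give the right order.

\begin{proposition}
\label{the:Poisson}
If $k\ge1$ and $\la\le10$, then $T_n\gtrsim B/\sqrt{1+nK}$.
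\end{proposition}

\begin{proof}
For centered Poisson summands with variance $v$,
\[
 \pr(S\ge t)=\sum_{j\ge s}\pi_j=B\sum_{j\ge s}e^{-\la(j-s)}\,e^{-s}\frac{s^j}{j!}.
\]
Let $\ell=\sqrt s\wedge\la^{-1}$. The interval $[s,s+1+\ell]\subset[s,s+2\sqrt s]$ contains at least $\ell$ integers $j$. For each of them, $\la(j-s)\le11$, and $e^{-s}s^j/j!\gtrsim s^{-1/2}$ by Stirling's formula. Hence $T_n\gtrsim B(1\wedge(\la^2s)^{-1/2})$. It remains to note that $\la^2s\le2e^{10}nK$.
\end{proof}

To cover the fractional part of the threshold, we can spend a small share of the proxy on shorter jumps.

\begin{proposition}
\label{the:Compound}
$T_n\gtrsim\pi_k(1\wedge\kappa\theta^{-2})$ for all $n\ge1$ and $\sig^2,t>0$.
\end{proposition}

\begin{proof}
Let $\gamma=1\wedge(\theta+\sqrt\kappa)$. Let $X_i$ be the centered version of $P_i+\gamma Q_i$, where all $P_i$ and $Q_i$ are independent Poisson variables with means $k\kappa/n$ and $\kappa/(n\gamma^2)$, respectively. By \eqref{eq:Scaling},
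\[
 \log\E e^{zX_i}=\frac\kappa n\big(k\phi(z)+\gamma^{-2}\phi(\gamma z)\big)\le v\phi(|z|).
\]
If $\sum_iP_i=k$ and $\sum_iQ_i\ge1$, then $S+\sig^2\ge k+\gamma+\kappa-\kappa/\gamma$. This is at least $k+\theta$, both when $\gamma=1$ and when $\gamma=\theta+\sqrt\kappa$. The first event has probability $e^{-k\kappa}(k\kappa)^k/k!\ge\pi_k/e$. The second has probability $1-e^{-\kappa/\gamma^2}$, and $\kappa/\gamma^2\ge\frac14(1\wedge\kappa\theta^{-2})$.
\end{proof}

\subsection{Two-point summands}

Let $a>0$, and let $\xi$ be a Bernoulli variable with mean $p\in(0,1)$ and odds $r=p/(1-p)$. The logarithmic moment generating function of $a(\xi-p)$ is
\begin{equation}
\label{eq:Lambda}
 \Lambda(z)=\log(1+re^{az})-\log(1+r)-apz.
\end{equation}
With $q(z)=re^{az}/(1+re^{az})$, we have $\Lambda'(z)=a(q(z)-p)$ and $\Lambda''(z)=a^2q(z)(1-q(z))$. Call $(a,p)$ \emph{admissible} if $\Lambda\le v\phi$ on $\R$. In this case $a(\xi-p)$ is sub-Poisson with proxy $v$ by \eqref{eq:Scaling}, and letting $z\to-\infty$ shows that
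\begin{equation}
\label{eq:Drift}
 ap\le v.
\end{equation}
We will also use the tilting identity
\begin{equation}
\label{eq:BinomialTilt}
 \pr\big(\Bin(m,p)=j\big)=e^{m\Lambda(\la)-\la a(j-mp)}\,\pr\big(\Bin(m,q(\la))=j\big).
\end{equation}

The next construction reaches the threshold with $k$ jumps, each slightly longer than one.

\begin{proposition}
\label{the:Stretch}
If $k\ge1$, $s\le n/4$, and $s^2\le32n$, then $T_n\gtrsim\pi_k(vk)^\theta$.
\end{proposition}

\begin{proof}
Let $\epsilon=\theta/k$, $a=1+\epsilon=s/k$, and $r=a^{-2a}v(vk)^\epsilon$. Writing $y=re^{az}$, we find that
\[
 \left(\frac{\Lambda''(z)}{ve^z}\right)^a=\frac{(ky)^\epsilon}{(1+y)^{2a}}\le\frac{1+\epsilon ky}{(1+y)^{2a}}\le1.
\]
Integrating twice from zero shows that $(a,p)$ is admissible. If exactly $k$ of $n$ independent copies of $\xi$ equal one, then $S=s-nap\ge t$ by \eqref{eq:Drift}. Hence
\[
 T_n\ge\binom nkr^k(1-p)^n.
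\]
Here $\binom nk\ge e^{-2k^2/n}n^k/k!$ and $(nr)^k\ge e^{-4}\sig^{2k}(vk)^\theta$. Since $p\le v\le\frac14$, also $(1-p)^n\ge e^{-\sig^2-nv^2}$. The claim follows because $k^2/n$ and $nv^2$ are at most $s^2/n\le32$.
\end{proof}

\subsection{Tangent two-point summands}

For $s\gg\sqrt n$, the previous construction loses more than a constant factor. We then need a two-point law whose moment generating function touches the Poisson one at $\la$. The following lemma provides it. It is a Poisson counterpart of the inequality of Kearns and Saul \cite{KS}, in which a Bernoulli moment generating function touches a Gaussian one.

\begin{lemma}
\label{the:Tangent}
There is an admissible pair $(a,p)$ with $p<\frac12$ such that $\Lambda(\la)=K$ and, with $q=q(\la)$,
\begin{equation}
\label{eq:Tangent}
 a(q-p)=x,\qquad\kl(p,q)=K,\qquad q\ge1-e^{-K},\qquad a^2q(1-q)\le u,\qquad a\ge1+\tfrac q2.
\end{equation}
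Here $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.
\end{lemma}

\begin{proof}
For each $p\in(0,1)$, a unique $q\in(p,1)$ satisfies $\kl(p,q)=K$, and it depends continuously on $p$. Because $\kl(p,q)\le-\log(1-q)$, we have $q\ge1-e^{-K}$. Hence $\kl(q,p)\to\infty$ as $p\to0$. For some $p<\frac12$ we have $q=1-p$, and there $\kl(q,p)=K<\la x-K$ by \eqref{eq:Kxu}. By continuity, we may choose $p<\frac12$ with $\kl(q,p)=\la x-K$.

Define $a$ by $a\la=\log\frac{q(1-p)}{p(1-q)}$, so that $q(\la)=q$. Then
\[
 \Lambda(\la)=\log\frac{1-p}{1-q}-ap\la=\kl(p,q)=K,
 \qquad
 \la\Lambda'(\la)=\kl(p,q)+\kl(q,p)=\la x.
\]
Thus $f=v\phi-\Lambda$ and $f'$ both vanish at $0$ and at $\la$. By Rolle's theorem, $f''$ has two zeros $0<z_1<z_2<\la$. The sign of $f''(z)$ is that of $\log(ve^z)-\log\Lambda''(z)$, which is strictly convex in $z$. Hence $f$ is convex on $(-\infty,z_1]$ and on $[z_2,\infty)$. Each of these intervals contains a double zero of $f$, so $f\ge0$ on both. On $[z_1,z_2]$, $f$ is concave with nonnegative endpoint values. Therefore $(a,p)$ is admissible.

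The bound $a^2q(1-q)\le u$ is the inequality $f''(\la)\ge0$. Finally, by \eqref{eq:Drift},
\[
 a(q-p)=K+v\la\ge\log\frac{1-p}{1-q}\ge\int_p^q(1+y)\,dy\ge(q-p)\left(1+\tfrac q2\right).\qedhere
\]
\end{proof}

A sum of such variables lives on a lattice that may miss $t$, and the overshoot may cost a factor as small as $e^{-a\la}$. When $s\le n/4$, we avoid this by moving the lattice while keeping the pair admissible.

\begin{proposition}
\label{the:Pivot}
If $\la\ge10$, $s\le n/4$, and $s^2\ge32n$, then $T_n\gtrsim B/\sqrt s$.
\end{proposition}

\begin{proof}
Take $a,p,q$ from Lemma~\ref{the:Tangent}, and let $r=p/(1-p)$. The assumptions give $s\ge128$, $u\le\frac14$, $0.99u\le K\le u$, and $p\le v\le u/100$. Since $q\ge K-K^2/2$ and $q=p+x/a\le u$, we find that
\[
 u/2\le q-p\le q\le u,\qquad1+u/4\le a\le2.
\]
Let $z_*=\la-6\ge4$. For $0\le h\le8/s$, define
\[
 a_h=a-h,\qquad r_h=re^{hz_*},\qquad p_h=r_h/(1+r_h),
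\]
and let $\Lambda_h(z)$ and $q_h(z)$ be the associated functions. Note that $a_h\ge1$, because $8/s\le u/4$.

(i) We check that $(a_h,p_h)$ is admissible. For $z\le z_*$, \eqref{eq:Tangent} and $q\le\frac14$ imply
\[
 e^{-z}\Lambda_h''(z)\le a_h^2r_he^{(a_h-1)z}\le a^2re^{(a-1)z_*}
 =\frac{a^2q}{1-q}e^{-\la-6(a-1)}\le\frac{ve^{-3q}}{(1-q)^2}\le v.
\]
Hence $\Lambda_h\le v\phi$ on $(-\infty,z_*]$, and taking $z=0$ above gives $p_h\le r_h\le v$. Next, differentiating \eqref{eq:Lambda} yields
\begin{equation}
\label{eq:Derivative}
 -\partial_h\Lambda_h(z)=(z-z_*)q_h(z)+z_*p_h+zp_h\big(a_hz_*(1-p_h)-1\big).
\end{equation}
For $z\ge z_*$ all three terms are nonnegative, so that $\Lambda_h(z)\le\Lambda_0(z)\le v\phi(z)$.

(ii) We choose $h$. A sum of $n$ independent copies of the two-point variable with parameters $(a_h,p_h)$ equals $t$ when the number of successes is $J(h)=np_h+t/a_h$. We have $J(0)=nq$ and $J'(h)\ge t/4\ge s/8$. Thus $J(h)=j:=\lceil nq\rceil$ for some $h\in[0,8/s]$.

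At $z=\la$, the right side of \eqref{eq:Derivative} is at most $6q+(\la+2\la^2)v\le7u$. Therefore $n\Lambda_h(\la)\ge nK-56$. Furthermore, $\partial_hq_h(\la)=-6q_h(\la)(1-q_h(\la))$, so that $q(1-6h)\le q_h(\la)\le q$. It follows that $|j-nq_h(\la)|\le49$ and $nq_h(\la)(1-q_h(\la))\asymp s$. By \eqref{eq:BinomialTilt} and Lemma~\ref{the:Binomial}(iii),
\[
 T_n\ge e^{n\Lambda_h(\la)-\la t}\,\pr\big(\Bin(n,q_h(\la))=j\big)\gtrsim B/\sqrt s.\qedhere
\]
\end{proof}

\subsection{Large thresholds}

When $K$ is bounded away from zero, we keep the tangent law for most summands and use the others to close the gap to $t$.

\begin{proposition}
\label{the:Large}
If $k\ge1$ and $K\ge\frac18$, then $T_n\gtrsim B/\sqrt{1+ne^{-K}}$.
\end{proposition}

The proof uses a single variable that nearly attains Bennett's bound.

\begin{lemma}
\label{the:Single}
Let $y\ge1$, $I=(v+y)\log(1+y/v)-y$, and $M=y^2/(v+y)$. There is a centered sub-Poisson variable $X$ with proxy $v$ such that $\pr(X=y)\ge e^{-I-C/M}$, where $C$ is universal.
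\end{lemma}

\begin{proof}
Let $\ell=\log(1+y/v)$, so that $I=\ell y-v\phi(\ell)=\sup_z(zy-v\phi(z))$. Lemma~\ref{the:Elementary}(i), applied with $(1,v,y)$ in place of $(n,\sig^2,t)$, gives $M/2\le v\phi(\ell)\le y\wedge(\ell y/2)$. Hence $I\ge M/2$, and $z_0=I/y$ satisfies $z_0\ge(\ell-1)\vee(\ell/2)$. It follows that $b:=v\phi(z_0)\gtrsim v\phi(\ell)\ge M/2$.

Let $r=(1-e^{-b})e^{-I}\le1$. Let $X=y$ with probability $r/(1+r)$, and $X=-ry$ otherwise. Then $X$ is centered, and by \eqref{eq:Scaling},
\[
 \E e^{zX}=1+\frac{r\phi(zy)+\phi(-rzy)}{1+r}\le1+r\phi(|z|y).
\]
So it suffices to verify that $r\phi(zy)\le e^{v\phi(z)}-1$ for $z>0$. For $z\ge z_0$,
\[
 r\phi(zy)\le(1-e^{-b})e^{zy-I}\le(1-e^{-v\phi(z)})e^{v\phi(z)}.
\]
For $0<z\le z_0$, note that $\log\phi(z)$ is a convex function of $\log z$, because $\phi$ has nonnegative Taylor coefficients. As $y\ge1$, the ratio $\phi(zy)/\phi(z)$ is thus nondecreasing in $z$, and
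\[
 \frac{r\phi(zy)}{\phi(z)}\le\frac{r\phi(I)}{\phi(z_0)}\le\frac{b}{\phi(z_0)}=v.
\]
Finally, $1-e^{-b}\ge b/(1+b)\ge e^{-1/b}$ and $r\le1/I$, so that $r/(1+r)\ge e^{-I-1/b-1/I}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{the:Large}]
In the notation of Lemma~\ref{the:Single},
\[
 I=\la y-K+(v+y)\log\frac{v+y}{u}-(y-x)\le\la y-K+\frac{(y-x)^2}{u}.
\]
If $y\ge1\vee(x/2)$, then $M\ge x^2/(4u)\ge K/4$, and the lemma gives
\begin{equation}
\label{eq:Single}
 \pr(X=y)\ge\exp\left(K-\la y-\frac{(y-x)^2}{u}-\frac{4C}{K}\right).
\end{equation}

(i) Let $1\le m\le K+18$ be an integer, and let $\tau\ge1\vee(mx/2)$. We claim that some sum $S'$ of $m$ independent centered sub-Poisson variables with proxy $v$ satisfies
\begin{equation}
\label{eq:Block}
 \pr(S'=\tau)\gtrsim\exp\left(mK-\la\tau-40\,\frac{(\tau-mx)^2}{mu}\right).
\end{equation}
If $x>2$, take $m$ copies of $X$ with $y=\tau/m$ in \eqref{eq:Single}, and use $m/K\lesssim1$. If $x\le2$, then $K\le2$ and $m\le20$. In this case take one variable with $y=\tau$ and let the others be zero. Then \eqref{eq:Block} follows from $(\tau-x)^2\le2(\tau-mx)^2+2m^2x^2$ and $x^2/u\le4$.

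(ii) Assume that $n\le K+18$, and apply \eqref{eq:Block} with $m=n$ and $\tau=t\vee1$. If $\tau\ne t$, then $t<1\le s$, so that $\la(\tau-t)\le\la\sig^2\le t<1$ and $(\tau-t)^2/(nu)\le1$. In either case, $T_n\gtrsim B$.

(iii) Assume that $n>K+18$, and take $a,p,q$ from Lemma~\ref{the:Tangent}. If $q\ge\frac34$, then $q-p\ge\frac14$. Otherwise $\frac19\le q\le\frac34$, and \eqref{eq:KL} gives $(q-p)^2\ge Kq(1-q)\ge\frac1{81}$. In both cases $a=x/(q-p)\le9x$.

Let $m=\lceil K\rceil+17$, let $j$ be a mode of $\Bin(n-m,q)$, and put $\tau=t-a(j-(n-m)p)$. By Lemma~\ref{the:Binomial}(ii),
\[
 |\tau-mx|=a\,|(n-m)q-j|\le9x\le mx/2.
\]
Hence $\tau\ge mx/2\ge9K\ge1$, and $(\tau-mx)^2/(mu)\le162K/m\lesssim1$. So \eqref{eq:Block} gives $\pr(S'=\tau)\gtrsim e^{mK-\la\tau}$. Let $S''$ be a sum of $n-m$ independent copies of $a(\xi-p)$, independent of $S'$. By \eqref{eq:BinomialTilt}, Lemma~\ref{the:Binomial}(ii), and $1-q\le e^{-K}$,
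\[
 \pr(S''=t-\tau)\gtrsim\frac{e^{(n-m)K-\la(t-\tau)}}{\sqrt{1+ne^{-K}}}.
\]
Multiplying the two estimates proves the claim.
\end{proof}

\section{Proof of the main theorem}
\label{sec:Proof}

It remains to check that the preceding bounds cover all parameter values.

\begin{proof}[Proof of Theorem~\ref{the:Main}]
(i) \emph{The case $k=0$.} Here $\kappa=\sig^2$, $\theta=s$, and $\pi_0\asymp G\asymp1$. By Lemma~\ref{the:Elementary}(ii)--(iii), $BGH\asymp1\wedge(\sig^2/s^2)$. Proposition~\ref{the:Compound} gives the lower bound. The upper bound follows from Cantelli's inequality $\pr(S\ge t)\le\sig^2/(\sig^2+t^2)$, because $s^2\le2(\sig^2+t^2)$.

(ii) \emph{Upper bound for $k\ge1$.} Now $\kappa\ge1/(2w)$. If $\la<\la_0$, or $k^2>\rho_0n$, or $\theta<w^{-1/2}$, then $H\gtrsim1$ and Proposition~\ref{the:Smooth} suffices. Otherwise Propositions~\ref{the:Smooth} and~\ref{the:Lattice} both apply, and $t\ge\sig^2$ and $s\le n$. By Lemma~\ref{the:Elementary}(iv), the smaller of the two bounds is $\lesssim BGH$.

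(iii) \emph{Lower bound for $k\ge1$.} If $K\ge\frac18$, then $K\wedge e^{-K}\ge e^{-K}/8$, and Proposition~\ref{the:Large} gives $T_n\gtrsim BG$. If $K<\frac18$ and $\la\le10$, then Proposition~\ref{the:Poisson} gives the same bound. Finally, let $K<\frac18$ and $\la>10$. Then $t\ge\sig^2$ and $s/n\le K/0.99\le\frac14$, so that $G\asymp s^{-1/2}$. For $s^2\ge32n$, Proposition~\ref{the:Pivot} gives $T_n\gtrsim BG$. For $s^2<32n$, Propositions~\ref{the:Compound} and~\ref{the:Stretch} and Lemma~\ref{the:Elementary}(iv) give
\[
 T_n\gtrsim\pi_k\big[(vk)^\theta+(1\wedge\kappa\theta^{-2})\big]\gtrsim BGH.\qedhere
\]
\end{proof}

\section{Examples}
\label{sec:Examples}

\begin{example}[A single variable]
For $n=1$ we have $G\asymp1$, and $H=1$ whenever $k\ge1$. Hence
\[
 T_1\asymp B\quad\text{if }\sig^2+t\ge1,
 \qquad
 T_1\asymp\frac{\sig^2}{\sig^2+t^2}\quad\text{if }\sig^2+t<1.
\]
If only the total proxy is known, the smaller of Bennett's and Cantelli's bounds is thus optimal up to a universal constant.
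\end{example}

\begin{example}[Gaussian range]
Let $\sig^2\ge1$ and $t\le\sig^2\wedge\sig\sqrt n$. Then $\kappa\ge\frac14$, $K\le1$, and $nK\asymp t^2/\sig^2$. Therefore $T_n^+\asymp B/(1+t/\sig)$. In this range, Talagrand's factor holds under the upper sub-Poisson assumption alone.
\end{example}

\begin{example}[Polynomially sparse sums]
Fix $\alpha>0$ and a noninteger $t>1$ with fractional part $\{t\}$, and let $\sig^2=n^{-\alpha}$ with $n\to\infty$. By Corollary~\ref{the:Sparse}, with constants now depending on $\alpha$ and $t$,
\[
 T_n\asymp n^{-\min\{\alpha t+\{t\},\ \alpha\lceil t\rceil\}}.
\]
Bennett's bound has order $n^{-\alpha t}$. By Remark~\ref{rem:Bounded}, the tail is $O(n^{-\alpha\lceil t\rceil})$ when the summands are at most one. For $\alpha=1$ and $t=\frac54$, Bennett's bound, the sub-Poisson worst case, and the bound for summands at most one have orders $n^{-5/4}$, $n^{-3/2}$, and $n^{-2}$, respectively.
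\end{example}

\begin{example}[Unit total proxy]
Let $\sig^2=1$ and $t=k-\frac12$ with $k\ge2$, so that $\theta=\frac12$. Then $H\asymp1\wedge(kn^{-1/2}+k^{-1/2})$, and
\[
 \frac{T_n}{B}\asymp
 \begin{cases}
 1/k, & k\le n^{1/3},\\
 \sqrt{k/n}, & n^{1/3}\le k\le n^{1/2},\\
 1/\sqrt k, & n^{1/2}\le k\le n,\\
 1/\sqrt{1+ne^{-K}}, & k\ge n,
 \end{cases}
\]
where $K=(t-\log(1+t))/n$. The correction is not monotone in the threshold, even along half-integers. Bennett's bound becomes sharp up to a constant again at $t=n\log n+O(n)$.
\end{example}

\appendix

\section{Auxiliary results}
\label{sec:Aux}

\begin{lemma}
\label{the:Elementary}
In the notation of Section~\ref{sec:Main}:
\begin{enumerate}
\item $t^2/(2s)\le nK\le t^2/s$ and $2nK<\la t$.
\item $\pi_k\asymp e^tw^{-k}/\sqrt{k+1}$ and $B\asymp\sqrt{k+1}\,\pi_k\kappa^\theta$.
\item $1\wedge\kappa\theta^{-2}\asymp\kappa^\theta\wedge\kappa\theta^{-2}$.
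\item If $t\ge\sig^2$ and $s\le n$, then $G\asymp(k+1)^{-1/2}$, $BG\asymp\pi_k\kappa^\theta$, and
\[
 BGH\asymp\pi_k\Big(\kappa^\theta\wedge\big[(vk)^\theta+\kappa\theta^{-2}\big]\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $t^2/s=\sig^2(\phi(\la)+\phi(-\la))$ and $0\le\phi(-\la)\le\phi(\la)$. Also $\la t-2nK=\sig^2\sum_{j\ge3}(j-2)\la^j/j!>0$.

(ii) Write $\pi_k=e^tw^{-k}\cdot e^{-s}s^k/k!$ and apply Stirling's formula. For the second claim, note that $B=e^tw^{-k}w^{-\theta}$ and $(\kappa w)^\theta=(s/(k+1))^\theta\asymp1$. For $k=0$, the last expression equals $s^s$.

(iii) The case $\theta=0$ is trivial. Otherwise, $\kappa^\theta\le1$ and $1\wedge\kappa\theta^{-2}\le(\kappa\theta^{-2})^\theta\le e^{2/e}\kappa^\theta$.

(iv) By (i), $s/8\le nK\le s$ and $K\le1$, so that $G\asymp(1+s)^{-1/2}$. The rest follows from (ii) and $\kappa k^2/n\asymp vk$.
\end{proof}

We use Esseen's concentration inequality \cite{Esseen} in the following form. If $U_i$ are finitely many independent random variables and $U_i'$ is an independent copy of $U_i$, then
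\begin{equation}
\label{eq:Esseen}
 \sup_{y\in\R}\pr\Big(y\le\sum_iU_i\le y+1\Big)\lesssim\Big(\sum_i\E\big[(U_i-U_i')^2\wedge1\big]\Big)^{-1/2}.
\end{equation}
We also recall that $\log z\le z-1$ implies
\begin{equation}
\label{eq:KL}
 \kl(p,q)\le\frac{(p-q)^2}{q(1-q)}.
\end{equation}

\begin{lemma}
\label{the:Binomial}
Let $m\ge1$ and $0<q<1$.
\begin{enumerate}
\item If $N$ is a sum of independent Bernoulli variables with means at most $\frac12$, then $\pr(N=j)\lesssim(1+j)^{-1/2}$ for all $j\ge0$.
\item A mode $j$ of $\Bin(m,q)$ satisfies $|j-mq|\le1$ and has probability $\gtrsim(1+mq(1-q))^{-1/2}$.
\item For all integers $0\le j\le m$,
\[
 \pr\big(\Bin(m,q)=j\big)\gtrsim\frac1{\sqrt{1+j}}\exp\left(-\frac{(j-mq)^2}{mq(1-q)}\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $j\ge1$. If $\E N\ge j/2$, apply \eqref{eq:Esseen}, in which the sum equals $2\Var(N)\ge\E N$. Otherwise, Chebyshev's inequality gives $\pr(N=j)\le2/j$.

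(ii) Comparing consecutive probabilities shows that $(m+1)q-1\le j\le(m+1)q$. By Chebyshev's inequality, at least three quarters of the mass lies on at most $1+4\sqrt{mq(1-q)}$ integers.

(iii) The probability equals $e^{-m\kl(j/m,q)}\,\pr(\Bin(m,j/m)=j)$. The latter distribution has mode $j$ and variance at most $j$, so the claim follows from the argument for (ii) and \eqref{eq:KL}.
\end{proof}

\end{document}
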